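\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Od}{\mathbb{O}_d}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\pool}{\varrho_{\mathsf{pool}}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

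\title{Exactly optimal distributed estimation\\ with a fixed number of communication rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest asymptotic error that any protocol can reach in $T$ rounds of communication when a $d$-dimensional parameter is estimated from data split across $m$ machines. The result covers a class of rotation-invariant models that includes spiked PCA and linear regression with proportionally many samples. It allows unlimited computation and arbitrary messages of total length $o(d^2)$. The optimal error is given by a scalar recursion and is attained by expectation propagation, with one vector per machine and round. In particular, the efficiency that one-shot PCA and one-shot ridge regression lose in high dimension cannot be recovered by any one-round protocol with subquadratic messages.
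\end{abstract}

\section{Problem overview and background}
The cheapest way to learn from data stored on several machines is to fit a model on each and average the results. When every machine has far more samples than parameters, this is essentially as accurate as pooling the data~\cite{ZDW13}. When the local sample size $n$ is comparable to the dimension $d$, averaging loses a constant factor~\cite{RN16,DS20,LZZ25}, and further rounds of communication are used to win it back. The known calculations of this loss concern particular estimators. They leave open whether a better choice of messages would make the extra rounds unnecessary.

\textbf{Distributed PCA} gives a concrete form of the question. Each of $m$ machines draws $n\approx\alpha d$ samples from $\cN(0,I+\ell vv^\T)$, and the goal is to find the unit vector $v$. Suppose $\alpha\ell^2>1$, so that the local eigenvectors are informative. Li, Zhang and Zhou~\cite{LZZ25} showed that, for large $m$, the standard one-round estimator has $\alpha\ell^2/(\alpha\ell^2-1)$ times the risk of pooled PCA, and that a second round removes this factor. A machine could send much more than its top eigenvector, however. With $d^{1.99}$ bits it could send many eigenvectors, a large sketch, or a code designed for the purpose. Does any of this help? More generally, what is the best error after $T$ rounds?

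We answer both questions for fixed $m$ and $T$ as $d\to\infty$.
\begin{itemize}[leftmargin=*]
\item[] \textbf{General models:} For a rotation-invariant model, a function $\phi$ measures how much one machine can add to a noisy Gaussian observation of the parameter. Put $\gamma_0=0$ and $\gamma_t=\phi((m-1)\gamma_{t-1})$. Under two regularity conditions, no $T$-round protocol with $o(d^2)$ bits has error below $1/(1+m\gamma_T)$. If the local Bayes estimators are stable, $O(d\log d)$ bits attain this value.
\item[] \textbf{PCA:} We obtain the minimax risk for every $m$ and $T$, including its constant. The factor found in~\cite{LZZ25} is the best possible among one-round protocols with $o(d^2)$ bits.
\item[] \textbf{Linear regression:} With Gaussian design and prior, the weighted average of ridge estimators of Dobriban and Sheng~\cite{DS20} is optimal among such protocols. The recursion gives the exact gain from each further round.
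\end{itemize}
Our main contribution is the \emph{lower bound, which is exact round by round and restricts only the length of the messages}.

\subsection{Related work}
\paragraph{One-shot and few-round estimators.}
The high-dimensional loss of averaging was quantified for M-estimators in~\cite{RN16} and for ridge regression in~\cite{DS20}. One-round methods for PCA either average spectral projectors~\cite{FWWZ19} or align the local eigenvectors with a reference before averaging~\cite{GSS17,CBD21}. We use the sign alignment of~\cite{GSS17} in the first round of our upper bound. Multi-round methods appear in~\cite{GSS17,CLLY22,LZZ25}. The works closest to ours are~\cite{DS20,LZZ25}, whose one-round formulas we prove to be optimal.

\paragraph{Lower bounds.}
Information-theoretic bounds for distributed estimation~\cite{DJWZ14,BGMNW16,ACST23} typically determine rates up to constants and apply when a machine cannot afford to send one vector. Arjevani and Shamir~\cite{AS15} proved a quadratic one-round bound for worst-case objectives. Their multi-round bounds restrict the form of the algorithm, and they asked for bounds without such a restriction. Quadratic bounds for some linear-algebraic tasks were proved in~\cite{DKS19}. Exact iteration-by-iteration lower bounds are known for first-order methods~\cite{CMW20}, and query lower bounds for PCA were given in~\cite{SER18}. Both access the data through matrix-vector products, whereas a machine in our model may compute any function of its data.

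\paragraph{Message passing and proof techniques.}
The optimal protocol is an instance of expectation propagation~\cite{Minka01,OW05}, which has been advocated for partitioned data~\cite{V+20}. Its recursion is of the kind found in EXIT charts~\cite{tB01} and in the state evolution of orthogonal and vector AMP~\cite{MP17,RSF19}. We claim no novelty for this algorithmic principle, and our analysis of the protocol uses the Haar conditioning idea found in~\cite{RSF19}. The lower bound draws on the induction over rounds for pointer chasing~\cite{NW93}, the chain-rule argument behind pinning lemmas~\cite{Mon08,RT12}, and the continuity of entropy under Gaussian smoothing~\cite{PW16}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\Od$ for the orthogonal group. The projector onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. For a matrix $Z$, the projector $P_Z$ refers to its column span. A tuple of random vectors is \emph{invariant} if its law is unchanged when one fixed $U\in\Od$ is applied to all of them. We set
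\[
\sin^2(x,y):=1-\frac{\ip{x,y}^2}{\norm{x}^2\norm{y}^2},
\]
with value $1$ if $x=0$. Mutual information $I$, entropy $H$ and divergence $\KL$ are in nats. Limits are taken as $d\to\infty$ unless stated otherwise, and limits of random quantities are in probability.

\section{Optimal estimation in $T$ rounds}
Fix $m\ge2$ and $T\ge1$. In each round of a \emph{$(T,B)$-protocol}, all machines simultaneously broadcast bit strings of prescribed lengths. A string may depend in any measurable way on the sender's data, on earlier rounds, and on shared or private randomness. There are $T$ rounds and at most $B$ bits in total. The output $\hat\theta$ is a function of the broadcasts and the shared randomness.

\begin{assumption}[Invariant model]\label{asm:model}
The parameter is $\theta\sim\cN(0,I_d)$. Given $\theta$, the local data sets $Y_1,\dots,Y_m$ are independent with law $P_\theta$. They lie in a standard Borel space on which $\Od$ acts measurably, and $Y\sim P_\theta$ implies $UY\sim P_{U\theta}$.
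\end{assumption}

The answer depends on a single-machine problem. For $s>0$, suppose that one observes $Y\sim P_\theta$ and $S=s\theta+\sqrt s\,g$, where $g\sim\cN(0,I_d)$ is independent of $(\theta,Y)$. Put
\[
\mu_s(Y,S):=\E[\theta\mid Y,S],\qquad \mmse(s):=\E\norm{\theta-\mu_s(Y,S)}^2 .
\]
By averaging over $\Od$, we choose a version with $\mu_s(Uy,US)=U\mu_s(y,S)$.

\begin{assumption}\label{asm:regular}
The following hold.
\begin{enumerate}
\item \textbf{(Smoothness)} There is a constant $L$ with $\E\KL(P_\theta\,\|\,P_{\theta+\sqrt\tau g})\le L\tau d$ for all $\tau\in(0,1]$.
\item \textbf{(Local limit)} There is a right-continuous $e:[0,\infty)\to(0,1]$ such that $\norm{\mu_s(Y,S)}^2/d\to1-e(s)$ for all $s>0$ outside a countable set. We call such $s$ \emph{regular}.
\end{enumerate}
\end{assumption}

By uniform integrability, $\mmse(s)/d\to e(s)$ at regular $s$. The observation $S$ alone gives error $1/(1+s)$ per coordinate. The signal-to-noise ratio added by $Y$ is therefore
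\[
\phi(s):=\frac1{e(s)}-1-s .
\]
This function is nonnegative and nondecreasing (Lemma~\ref{lem:monotone}). Starting from $\gamma_0=0$, define
\begin{equation}\label{eq:recursion}
s_t:=(m-1)\gamma_{t-1},\qquad \gamma_t:=\phi(s_t),\qquad e_t:=e(s_t),\qquad \varrho_T:=\frac1{1+m\gamma_T}.
\end{equation}
The next assumption is needed only for the upper bound.

\begin{assumption}[Stable local estimators]\label{asm:stable}
Every $s>0$ is regular, and the following hold.
\begin{enumerate}
\item For each $s>0$ there are maps $f_s(y,S)$, Lipschitz in $S$ uniformly in $y$ and $d$, with $\norm{f_s(Y,S)-\mu_s(Y,S)}^2/d\to0$.
\item There are maps $f_0$ with $f_0(Uy)=\pm Uf_0(y)$ such that $\norm{f_0(Y)}^2/d$ and $|\ip{f_0(Y),\theta}|/d$ both tend to $1-e(0)$.
\item Either the last limit holds without the absolute value (the \emph{oriented} case), or every $f_s$ with $s>0$ is odd in $S$.
\end{enumerate}
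\end{assumption}

In Algorithm~\ref{alg:ep}, each machine treats the sum of the other messages as side information and reports what its own data add. Broadcast coordinates are clipped to $[-d,d]$ and rounded to multiples of $1/d$.

\begin{algorithm}[h]
\caption{Expectation propagation with sign alignment}\label{alg:ep}
\begin{algorithmic}
\State \textbf{Input}: data $Y_1,\dots,Y_m$ and the constants in~\eqref{eq:recursion}. If $\gamma_1=0$, return $0$.
\State Machine $j$ broadcasts $z_{j,1}:=f_0(Y_j)/e_1$.
\State Everyone replaces $z_{j,1}$ by $-z_{j,1}$ if $\ip{z_{j,1},z_{1,1}}<0$. \Comment{Align with a reference}
\For{$t=2,\dots,T$}
\State Machine $j$ forms $S:=\sum_{i\ne j}z_{i,t-1}$ and broadcasts $z_{j,t}:=f_{s_t}(Y_j,S)/e_t-S$.
\EndFor
\State \Return $\hat\theta:=\varrho_T\sum_j z_{j,T}$
\end{algorithmic}
\end{algorithm}

Three ingredients show that no other protocol does better.
\begin{description}[leftmargin=12pt]
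\item[A reference transcript.] On the same probability space as the data, we build exactly Gaussian observations of $\theta$ that track the messages of Algorithm~\ref{alg:ep}.
\item[Reduction to a subspace.] Up to $o(d)$ nats, a message of $o(d^2)$ bits is no more informative than $o(d)$ samples from the sender's posterior.
\item[Analysis of the subspace.] The part of $\theta$ that the reference has not revealed is almost orthogonal to those samples. Invariance turns this into an information bound.
\end{description}
These are developed in Sections~\ref{sec:reference}--\ref{sec:subspace}. The longer proofs are in the appendix.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:model} and~\ref{asm:regular} hold.
\begin{enumerate}[label=(\alph*)]
\item For every sequence of $(T,B)$-protocols with $B=o(d^2)$ and every $\varepsilon>0$,
\[
\Pb\bigl(\sin^2(\hat\theta,\theta)<\varrho_T-\varepsilon\bigr)\to0
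\qquad\text{and}\qquad
\Pb\bigl(\norm{\hat\theta-\theta}^2/d<\varrho_T-\varepsilon\bigr)\to0 .
\]
\item If Assumption~\ref{asm:stable} also holds, Algorithm~\ref{alg:ep} uses $O(d\log d)$ bits and satisfies $\sin^2(\hat\theta,\theta)\to\varrho_T$. In the oriented case, also $\norm{\hat\theta-\theta}^2/d\to\varrho_T$.
\end{enumerate}
\end{theorem}

Thus after $T$ rounds each machine is worth exactly one independent Gaussian observation with signal-to-noise ratio $\gamma_T$. Raising the budget from order $d\log d$ to any $o(d^2)$ leaves the optimal limiting error unchanged.

\subsection{The reference transcript}\label{sec:reference}
We first record a way to replace a vector by an exactly Gaussian one. For $x,g\in\R^d$ and a matrix $Z$ with fewer than $d$ columns, let
\[
\Gamma(x,Z,g):=P_Zg+\norm{P_Z^\perp g}\,\frac{P_Z^\perp x}{\norm{P_Z^\perp x}},
\]
with $\Gamma:=g$ when $P_Z^\perp x=0$.

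\begin{lemma}[Gaussian replacement]\label{lem:replace}
Let $(X,Z)$ be invariant and let $g\sim\cN(0,I_d)$ be independent of it. Then $\Gamma(X,Z,g)$ is standard Gaussian and independent of $Z$, and
\[
\norm{X-\Gamma(X,Z,g)}\le2\norm{P_ZX}+2\norm{P_Zg}+\bigl|\norm X-\norm g\bigr| .
\]
\end{lemma}
\begin{proof}
For an independent Haar matrix $Q$, the pair $(QX,QZ)$ has the law of $(X,Z)$. Given $(X,Z,QZ)$, the matrix $Q$ is a uniformly random isometry between the orthogonal complements of $Z$ and $QZ$. Hence, given $Z$ and $P_Z^\perp X\ne0$, the direction of $P_Z^\perp X$ is uniform in the complement of $Z$. This proves the first claim. The distance is at most $\norm{P_ZX}+\norm{P_Zg}+\bigl|\norm{P_Z^\perp X}-\norm{P_Z^\perp g}\bigr|$, and the triangle inequality gives the second claim.
\end{proof}

The construction has a seed strength $\omega>0$ and smoothing levels $\eta_1,\dots,\eta_T\in[0,1]$. Whenever a seed is present, we replace~\eqref{eq:recursion} by
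\begin{equation}\label{eq:seeded}
s_t:=\omega+(m-1)\gamma_{t-1},\quad \gamma_t:=\phi(s_t),\quad e_t:=\frac1{1+s_t+\gamma_t},\quad \lambda_t:=\gamma_t-\gamma_{t-1}.
\end{equation}
Monotonicity of $\phi$ gives $\lambda_t\ge0$. Let $\xi_0$, $g_{j,t}$ and $\zeta_{j,t}$ be standard Gaussian vectors, independent of each other and of $(\theta,Y_1,\dots,Y_m)$. Put $G_0:=\sqrt\omega\,\theta+\xi_0$ and $F_{j,0}:=0$. Let $\Theta_t$ be the matrix with columns $\theta$, $\xi_0$ and $\xi_{i,u}$ for $i\le m$, $u\le t$. For $t=1,\dots,T$ and each $j$, define in order
\begin{align*}
S_{j,t}&:=\sqrt\omega\,G_0+\sum_{i\ne j}\sum_{u<t}\sqrt{\lambda_u}\,G_{i,u},
&\mu_{j,t}&:=\mu_{s_t}(Y_j,S_{j,t}),\\
F_{j,t}&:=\mu_{j,t}/e_t-S_{j,t},
&N_{j,t}&:=F_{j,t}-F_{j,t-1}-\lambda_t\theta,\\
\xi^\circ_{j,t}&:=\Gamma\bigl(N_{j,t}/\sqrt{\lambda_t},\,\Theta_{t-1},\,g_{j,t}\bigr),
&\xi_{j,t}&:=\sqrt{1-\eta_t}\,\xi^\circ_{j,t}+\sqrt{\eta_t}\,\zeta_{j,t},\\
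G_{j,t}&:=\sqrt{\lambda_t}\,\theta+\xi_{j,t}.
\end{align*}
If $\lambda_t=0$, take $\xi^\circ_{j,t}:=g_{j,t}$. These variables are a device for the analysis, so they may depend on $\theta$.

We write $\Theta:=\Theta_T$, $\xi_{-j}:=(\xi_{i,u})_{i\ne j,\,u\le T}$ and $\widetilde Y_j:=(Y_j,(g_{j,t},\zeta_{j,t})_{t\le T})$. We also need the reference up to round $t$, the view of machine $j$ before that round, and the reference just after $j$ alone has spoken:
\[
\cG_t:=\bigl(G_0,(G_{i,u})_{i\le m,\,u\le t}\bigr),\qquad
\cV_{j,t}:=\bigl(Y_j,G_0,(G_{i,u})_{i\ne j,\,u<t}\bigr),\qquad
\cH_{j,t}:=(\cG_{t-1},G_{j,t}).
\]

\begin{proposition}[Reference transcript]\label{prop:reference}
Suppose that $s_1,\dots,s_T$ are regular. Then for all $j$ and $t$:
\begin{enumerate}[label=(\roman*)]
\item Given $\Theta_t$, the variables $\widetilde Y_1,\dots,\widetilde Y_m$ are independent.
\item The vector $\xi_{j,t}$ is standard Gaussian and independent of $(\Theta_{t-1},(\widetilde Y_i)_{i\ne j})$. Consequently $\Theta$ is a standard Gaussian matrix, and $(\xi_0,\xi_{-j})$ is independent of $(\theta,\widetilde Y_j)$.
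\item $\E\norm{N_{j,t}-\sqrt{\lambda_t}\,\xi^\circ_{j,t}}^2=o(d)$.
\end{enumerate}
\end{proposition}

By (ii), the triple $(\theta,Y_j,S_{j,t})$ has exactly the law of the single-machine problem at $s_t$, although the data are reused in every round. Since $S_{j,t}$ is a sufficient statistic for the Gaussian observations in the view,
\begin{equation}\label{eq:sufficient}
I(\theta;\cV_{j,t}\mid Y_j,S_{j,t})=0 .
\end{equation}

\subsection{From messages to posterior samples}\label{sec:replicas}
The bit budget enters the proof only through the next lemma. In the application, $U$ is a shared random rotation and $M$ is a part of the transcript.

\begin{lemma}\label{lem:replicas}
Let $U$ be independent of $(\Theta,Y,\cH)$, and let $M$ be discrete with $H(M)\le B$. Let $\cR=(\Theta^1,\dots,\Theta^K)$ consist of fresh independent samples from the law of $\Theta$ given $(Y,\cH,U,M)$. Then
\[
I(\Theta;U,M\mid\cH)\le\frac BK+I(\Theta;U,M\mid Y,\cH)+I(\Theta;\cR\mid\cH).
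\]
\end{lemma}
\begin{proof}
We suppress the conditioning on $\cH$. The variables $\Theta,\Theta^1,\dots,\Theta^K$ are exchangeable given $(Y,U,M)$. For each $k\le K$, therefore,
\[
I(\Theta;U,M)\le I(\Theta^k;\Theta^{<k})+I(\Theta^k;U,M\mid\Theta^{<k})\le I(\Theta;\cR)+I(\Theta^k;U,M\mid\Theta^{<k}).
\]
Over $k$, the last terms sum to $I(\cR;U,M)\le B+I(\cR;U)$. As $U$ is independent of $Y$ and the samples are independent given $(Y,U,M)$,
\[
I(\cR;U)\le I(\cR;U\mid Y)\le I(\cR;U,M\mid Y)\le K\,I(\Theta;U,M\mid Y).
\]
Averaging over $k$ finishes the proof.
\end{proof}

\subsection{Analysis of low-dimensional subspaces}\label{sec:subspace}
A machine cannot find a small subspace that contains a constant fraction of its own estimation error. If it could, a very weak extra observation would remove that part of the error, and $e$ would not be right-continuous.

\begin{lemma}\label{lem:diffuse}
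In the single-machine problem at $s>0$, let $\Delta:=\theta-\mu_s(Y,S)$ and let $Z$ be any further random variable. Let $V$ be a subspace of dimension at most $r$ determined by $(Y,S,Z)$. For every $\sigma>0$,
\[
\E\norm{P_V\Delta}^2\le\mmse(s)-\mmse(s+\sigma)+\frac2\sigma I(\theta;Z\mid Y,S)+\frac r\sigma\log\Bigl(1+\frac{\sigma d}r\Bigr).
\]
\end{lemma}
\begin{proof}
Let $A=\sqrt\sigma\,\theta+g'$ with fresh standard Gaussian noise. The I-MMSE identity~\cite{GSV05} states that $I(\theta;A\mid Y,S)=\frac12\int_0^\sigma\mmse(s+x)\,dx$. Hence
\[
\frac\sigma2\mmse(s+\sigma)\le I(\theta;A\mid Y,S)\le I(\theta;Z\mid Y,S)+I(\theta;A\mid Y,S,Z).
\]
Given $(Y,S,Z)$, observing $A$ amounts to observing $\sqrt\sigma\Delta+g'$. Split this channel along $V$ and $V^\perp$. A $k$-dimensional Gaussian channel with input energy $x$ carries at most $\frac k2\log(1+x/k)\le x/2$ nats, and this capacity is increasing in $k$ and concave in $x$. Since $\E\norm\Delta^2=\mmse(s)\le d$,
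\[
I(\theta;A\mid Y,S,Z)\le\frac r2\log\Bigl(1+\frac{\sigma d}r\Bigr)+\frac\sigma2\bigl(\mmse(s)-\E\norm{P_V\Delta}^2\bigr).
\]
Combine the two displays and rearrange.
\end{proof}

Under invariance, a small projection gives small information, apart from a term that measures sensitivity to small perturbations.

\begin{lemma}\label{lem:isotropy}
Let $(X,Z)$ be invariant, where $X\sim\cN(0,I_d)$ and $Z$ has $r<d$ columns. Let $g\sim\cN(0,I_d)$ be independent of $(X,Z)$. For every $\tau>0$,
\[
I(X;Z)\le\frac6\tau\bigl(\E\norm{P_ZX}^2+r+1\bigr)+I\bigl(g;\,Z,\,X+\sqrt\tau g\bigr).
\]
\end{lemma}
\begin{proof}
We have $I(X;Z)=I(X,g;Z)=I(X+\sqrt\tau g;Z)+I(g;Z\mid X+\sqrt\tau g)$. The last term is at most $I(g;Z,X+\sqrt\tau g)$. Let $X'=\Gamma(X,Z,g')$ with a fresh $g'$. Lemma~\ref{lem:replace} and $\operatorname{Var}\norm{g'}\le1$ give $\E\norm{X-X'}^2\le12(\E\norm{P_ZX}^2+r+1)$. Since $X'$ is independent of $Z$, Lemma~\ref{lem:facts}(a) yields
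\[
I(X+\sqrt\tau g;Z)\le I(X-X'+\sqrt\tau g;Z\mid X')\le\frac{\E\norm{X-X'}^2}{2\tau}.\qedhere
\]
\end{proof}

\subsection{Proof sketch of the main theorem}
We run the given protocol on randomly rotated data, so that all joint laws become invariant. We then treat the whole matrix $\Theta$ as the unknown. The data sets are independent given $\Theta$, so the information in the messages can be bounded one machine at a time. The inductive claim is that the transcript, up to the message of machine $j$ in round $t$, carries negligible information about $\Theta$ beyond $\cH_{j,t}$.

Apply Lemma~\ref{lem:replicas} with $K\approx\sqrt B=o(d)$. Its first term is $o(d)$, and its second is controlled by the earlier rounds. For the third, the unrevealed columns of $\Theta$ are, up to small errors, combinations of estimation errors of machine $j$ and noise that it has not seen. Lemma~\ref{lem:diffuse} makes them almost orthogonal to the posterior samples, and Lemma~\ref{lem:isotropy} then bounds the information. After $T$ rounds the transcript adds essentially nothing to $\cG_T$, which is a Gaussian observation of strength $\omega+m\gamma_T$. Letting $\omega\downarrow0$ gives part (a). For part (b), Proposition~\ref{prop:reference}(iii) and the Lipschitz property keep Algorithm~\ref{alg:ep} close to the reference. The full argument is in Appendix~\ref{app:proofs}.

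\section{Distributed PCA and linear regression}\label{sec:applications}
We now compute the recursion in two models. In both, each machine holds $n$ samples with $n/d\to\alpha\in(0,\infty)$, and the signal strength $\ell>0$ is fixed and known. For a local data matrix $X\in\R^{n\times d}$, write $C:=X^\T X/d$.

\begin{theorem}[PCA]\label{thm:pca}
Let the samples be i.i.d.\ $\cN(0,I+\ell vv^\T)$. Let $\phi(s)$ be the largest solution of
\begin{equation}\label{eq:phi-pca}
\phi=\frac{\alpha\ell^2(s+\phi)}{1+(1+\ell)(s+\phi)},
\end{equation}
and define $\varrho_T$ by~\eqref{eq:recursion}. There is a constant $c=c(m,T)$ such that, whenever $c\,d\log d\le B=o(d^2)$,
\[
\lim_{d\to\infty}\ \inf_{(T,B)\text{-protocols}}\ \sup_{\norm v=1}\ \E\sin^2(\hat v,v)=\varrho_T .
\]
\end{theorem}

The optimal local estimators are explicit. In the first round, $f_0$ is a multiple of the top eigenvector of $C$. In later rounds, it suffices to solve one shifted linear system:
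\[
f_s(X,S)=\Bigl((1+s+\alpha\ell)I-\frac{\ell}{1+\ell}\,C\Bigr)^{-1}S .
\]
For comparison, PCA on the pooled data has limiting risk $\pool=(1+\ell)/(m\alpha\ell^2+\ell)$ when $m\alpha\ell^2>1$.

\begin{corollary}\label{cor:pca}
The optimal one-round risk is
\[
\varrho_1=\frac{1+\ell}{1+\ell+m\max(\alpha\ell^2-1,0)} .
\]
If $\alpha\ell^2>1$, then $\varrho_T$ decreases strictly to $\pool$ as $T\to\infty$, and
\[
\lim_{m\to\infty}\frac{\varrho_1}{\pool}=\frac{\alpha\ell^2}{\alpha\ell^2-1},
\qquad
\lim_{m\to\infty}\frac{\varrho_2}{\pool}=1 .
\]
\end{corollary}
\begin{proof}
Equation~\eqref{eq:phi-pca} gives $\phi(0)=\max(\alpha\ell^2-1,0)/(1+\ell)$. It also shows that $\phi$ is continuous and strictly increasing, with limit $\alpha\ell^2/(1+\ell)$ at infinity. If $\gamma_1>0$, then $\gamma_t$ increases strictly to a positive solution of $\gamma=\phi((m-1)\gamma)$. By~\eqref{eq:phi-pca}, this solution has $m\gamma=(m\alpha\ell^2-1)/(1+\ell)$. All the claims follow by substitution.
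\end{proof}

The order of limits, first $d$ and then $m$, is the one used to define efficiency in~\cite{LZZ25}. For a single spike and subquadratic communication, their second round is therefore necessary.

\begin{theorem}[Linear regression]\label{thm:regression}
Let $\theta\sim\cN(0,I_d)$. Let each machine observe $X$ and $y=\sqrt{\ell/d}\,X\theta+w$, where $X$ and $w$ have independent standard Gaussian entries. Then both parts of Theorem~\ref{thm:main} hold, in the oriented case, with $\phi(s)$ the positive solution of
\[
\phi=\frac{\alpha\ell\,(1+s+\phi)}{1+\ell+s+\phi}.
\]
\end{theorem}

For $T=1$, Algorithm~\ref{alg:ep} is a weighted average of local ridge estimators, with probability tending to one. The optimally weighted average of~\cite{DS20} is therefore optimal among all one-round protocols with $o(d^2)$ bits.

\begin{remark}
The exponent $2$ in the budget cannot be raised. With $O(d^2\log d)$ bits, each machine can send $C$ (and $X^\T y$) to inverse-polynomial accuracy, and one round attains the pooled risk.
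\end{remark}

\subsection{Numerical values}
Table~\ref{tab:values} evaluates the recursion of Theorem~\ref{thm:pca} for $\ell=1$ and $\alpha=2$. For many machines, the best one-round protocol has about twice the pooled risk. The second round removes most of this excess.

\begin{table}[h]
\centering
\begin{tabular}{rcccc}
\toprule
$m$ & $\varrho_1$ & $\varrho_2$ & $\varrho_3$ & $\pool$\\
\midrule
2 & 0.5000 & 0.4142 & 0.4020 & 0.4000\\
10 & 0.1667 & 0.0985 & 0.0954 & 0.0952\\
100 & 0.01961 & 0.01000 & 0.00995 & 0.00995\\
\bottomrule
\end{tabular}
\caption{Limiting minimax risk of distributed PCA, computed from~\eqref{eq:recursion} and~\eqref{eq:phi-pca}.}\label{tab:values}
\end{table}

\section{Discussion}
Theorem~\ref{thm:main} reduces the search for the best $T$-round protocol to a single-machine problem with Gaussian side information. To apply the lower bound to another invariant model, one only has to check Assumption~\ref{asm:regular}.

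The result has three limitations. The numbers $m$ and $T$ are fixed, and the proof gives no rate of convergence in $d$. The parameter is a single vector, so principal subspaces of higher rank would need a matrix version of the recursion. Finally, we do not determine the error at budgets $B=\beta d^2$ with $\beta$ constant.

\small
\normalsize

\appendix
\section{Auxiliary results}
The first lemma collects three standard facts.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=(\alph*)]
\item If $g\sim\cN(0,I_d)$ is independent of $(b,W,A)$, then $I(W;b+\sqrt\tau g\mid A)\le\E\norm b^2/(2\tau)$.
\item If $\xi\sim\cN(0,I_d)$ and $V$ is a subspace of dimension at most $r$ determined by $Z$, then $\E\norm{P_V\xi}^2\le4I(\xi;Z)+2r$.
\item If $W_1,\dots,W_m$ are independent given $A$, they remain independent given $A$ and any measurable functions $h_1(A,W_1),\dots,h_m(A,W_m)$.
\end{enumerate}
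\end{lemma}
\begin{proof}
In (a), the information is at most $I(W,A,b;b+\sqrt\tau g)\le\E\KL(\cN(b,\tau I)\,\|\,\cN(0,\tau I))$. For (b), apply the Donsker--Varadhan inequality to $\norm{P_V\xi}^2/4$. Its exponential moment under the product of the marginals is at most $2^{r/2}$. For (c), the pairs $(W_j,h_j(A,W_j))$ are independent given $A$, so conditioning on their second coordinates preserves the product form.
\end{proof}

\begin{lemma}\label{lem:monotone}
Under Assumption~\ref{asm:regular}, the function $\phi$ is nonnegative, nondecreasing and right-continuous.
\end{lemma}
\begin{proof}
Ignoring $Y$ gives $\mmse(s)\le d/(1+s)$, so $\phi\ge0$ at regular points. Let $s$ and $s+\sigma$ be regular, and let $A=\sqrt\sigma\theta+g'$ be a fresh observation. The estimator $\mu_s+c(A-\sqrt\sigma\mu_s)$ has error $(1-c\sqrt\sigma)^2\mmse(s)+c^2d$. Optimizing over $c$ gives $e(s+\sigma)\le e(s)/(1+\sigma e(s))$, that is, $\phi(s+\sigma)\ge\phi(s)$. Regular points are dense, so right-continuity of $e$ extends both claims to $[0,\infty)$.
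\end{proof}

We also use the following results from random matrix theory.

\begin{lemma}[\cite{MP67,BS06,Paul07,BGN12}]\label{lem:rmt}
Let $X$ have $n$ i.i.d.\ rows with law $\cN(0,I+\ell vv^\T)$, where $\norm v=1$, $\ell\ge0$ and $n/d\to\alpha$. Let $C=X^\T X/d$.
\begin{enumerate}[label=(\alph*)]
\item The empirical spectral law of $C$ converges to a law $\nu$ supported in $[0,(1+\sqrt\alpha)^2]$. For real $z$ outside this interval, $h=\int(z-x)^{-1}d\nu(x)$ satisfies $z=1/h+\alpha/(1-h)$.
\item If $\alpha\ell^2\le1$, then $\norm C\to(1+\sqrt\alpha)^2$. Otherwise $\norm C\to(1+\ell)(\alpha+1/\ell)$, all other eigenvalues are at most $(1+\sqrt\alpha)^2+o_{\Pb}(1)$, and the top unit eigenvector satisfies $\ip{\hat v,v}^2\to(\alpha\ell^2-1)/(\alpha\ell^2+\ell)$.
\end{enumerate}
\end{lemma}
The conclusions persist if the spike is $\ell+o_{\Pb}(1)$, since the two matrices $C$ can be coupled to differ by $o_{\Pb}(1)$ in operator norm.

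\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:reference}}
The $\widetilde Y_j$ are independent given $\Theta_0=(\theta,\xi_0)$, and $\xi_{j,t}$ is a function of $(\Theta_{t-1},\widetilde Y_j)$. Part (i) follows by induction from Lemma~\ref{lem:facts}(c).

Every step of the construction commutes with rotations, so $(N_{j,t},\Theta_{t-1})$ is invariant. The vectors $g_{j,t}$ and $\zeta_{j,t}$ are independent of this pair. By Lemma~\ref{lem:replace}, $\xi^\circ_{j,t}$ is standard Gaussian and independent of $\Theta_{t-1}$, and hence so is $\xi_{j,t}$. With (i), this proves the first sentence of (ii). The variables $(\Theta_{t-1},(\widetilde Y_i)_{i\ne j})$ determine all other noise vectors $\xi$ up to round $t$. Revealing these vectors one at a time therefore gives the second sentence.

For (iii), fix $j$ and drop it from $\mu_{j,t},S_{j,t},F_{j,t},N_{j,t}$. Write $(a,b)$ for the limit in probability of $\ip{a,b}/d$. Put
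\[
\Delta_t:=\theta-\mu_t,\qquad \Xi_t:=S_t-s_t\theta,\qquad D_t:=F_t-\gamma_t\theta .
\]
Then $D_0=0$ and $N_t=D_t-D_{t-1}$. Since $1/e_t=1+s_t+\gamma_t$,
\begin{equation}\label{eq:D}
D_t=\theta-\Xi_t-\Delta_t/e_t\qquad(t\ge1).
\end{equation}
Apply Lemma~\ref{lem:diffuse} with $Z=\cV_{j,t}$ and $r=1$, using~\eqref{eq:sufficient}. Let $d\to\infty$, and then $\sigma\downarrow0$ with $s_t+\sigma$ regular. By right-continuity of $e$, we get $\E\norm{P_V\Delta_t}^2=o(d)$ for any line $V$ determined by the view. Therefore
\begin{equation}\label{eq:orth}
(\Delta_t,w)=0\quad\text{for}\quad w=G_0,\quad w=G_{i,u}\ (i\ne j,\ u<t),\quad w=\mu_u\ (u\le t).
\end{equation}
Together with $(\mu_t,\mu_t)=1-e_t$, this gives $(\Delta_t,\theta)=e_t$. Hence $(D_t,\theta)=0$ by~\eqref{eq:D}.

Next let $\xi$ be $\xi_0$ or one of the vectors in $\xi_{-j}$, with corresponding observation $\sqrt\lambda\theta+\xi$. If this observation belongs to $\cV_{j,t}$, then $(\Xi_t,\xi)=\sqrt\lambda$, and~\eqref{eq:orth} gives $(\Delta_t,\xi)=-\sqrt\lambda e_t$. So $(D_t,\xi)=0$. Otherwise $\xi$ is independent of $D_t$ by (ii), and again $(D_t,\xi)=0$. For $u\le t$, it follows that
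\[
(D_u,D_t)=-(D_u,\Delta_t)/e_t=-(F_u-\gamma_u\theta,\Delta_t)/e_t=\gamma_u,
\]
because $F_u$ is a linear combination of the vectors in~\eqref{eq:orth}. Thus $(N_t,N_t)=\lambda_t$, and $N_t$ is asymptotically orthogonal to $\theta$, $\xi_0$, $\xi_{-j}$ and all $N_u$ with $u<t$.

We now show by induction on $t$ that $\norm{N_t-\sqrt{\lambda_t}\xi^\circ_{j,t}}^2/d\to0$. This is clear if $\lambda_t=0$, so assume $\lambda_t>0$. The vector $N_t$ is a function of $(\theta,Y_j,\xi_0,\xi_{-j})$. By (ii), it is independent of all $g_{j,u}$ and $\zeta_{j,u}$. With the induction hypothesis, this gives $(N_t,\xi_{j,u})=0$ for $u<t$. So $N_t$ is asymptotically orthogonal to every column of the standard Gaussian matrix $\Theta_{t-1}$, and $\norm{P_{\Theta_{t-1}}N_t}^2/d\to0$. The bound in Lemma~\ref{lem:replace} completes the induction. All vectors involved have fourth moments $O(d^2)$, so the convergence also holds in mean. \qed

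\subsection{Proof of Theorem~\ref{thm:main}(a)}
\paragraph{Setup.}
We may fix the protocol's randomness so as to maximize the probability that we want to bound. Run the resulting deterministic protocol on $UY_1,\dots,UY_m$, where $U$ is a Haar matrix independent of everything else, and multiply its output by $U^\T$. The law of the error is unchanged. Let $M_{j,t}$ be the messages, and let $\Pi_t$ consist of $U$ and all messages up to round $t$. For fixed $Q\in\Od$, the joint law is preserved by
\begin{equation}\label{eq:symmetry}
\Theta\mapsto Q\Theta,\qquad Y_j\mapsto QY_j,\qquad U\mapsto UQ^\T,\qquad M_{j,t}\mapsto M_{j,t}.
\end{equation}

Each $s_t$ in~\eqref{eq:seeded} is strictly increasing in $\omega$. Hence $s_1,\dots,s_T$ are regular for all but countably many $\omega>0$. Fix such an $\omega$, and take $\eta_1,\dots,\eta_T\in(0,1]$. For a nonnegative quantity $a$, write $a=o_t(d)$ if
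\[
\limsup_{\eta_t\downarrow0}\cdots\limsup_{\eta_1\downarrow0}\ \limsup_{d\to\infty}\ \frac ad=0
\qquad\text{for all }\eta_{t+1},\dots,\eta_T\in(0,1].
\]
This iterated limit is monotone and subadditive. A quantity that is $o(d)$ or $o_{t-1}(d)$ is also $o_t(d)$. We will control
\[
\delta_{j,t}:=I(\Theta;\Pi_{t-1},M_{j,t}\mid\cH_{j,t}).
\]

\begin{lemma}\label{lem:chain}
Let $A$ be a function of $\Theta$ that determines $\cG_t$. Then both $I(\Theta;\Pi_t\mid A)$ and $I(\Theta;\Pi_t\mid A,Y_j)$ are at most $\sum_{u\le t}\sum_i\delta_{i,u}$.
\end{lemma}
\begin{proof}
Expand the second quantity by the chain rule, in the order of the rounds. The matrix $U$ and the messages of machine $j$ contribute nothing. By Proposition~\ref{prop:reference}(i) and Lemma~\ref{lem:facts}(c), the data sets are independent given $(\Theta,\Pi_{u-1})$. For $i\ne j$, the contribution of $M_{i,u}$ is therefore
\[
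H\bigl(M_{i,u}\mid A,Y_j,\Pi_{u-1},(M_{i',u})_{i'<i}\bigr)-H(M_{i,u}\mid\Theta,\Pi_{u-1}).
\]
The first entropy is at most $H(M_{i,u}\mid\cH_{i,u},\Pi_{u-1})$. So the difference is at most $I(\Theta;M_{i,u}\mid\cH_{i,u},\Pi_{u-1})\le\delta_{i,u}$. Without $Y_j$, the same argument applies to every $i$.
\end{proof}

The reference was built using $\theta$. The next lemma shows that this gives little extra information to someone who holds the data. Write $\mathbf Y:=(Y_1,\dots,Y_m)$.

\begin{lemma}\label{lem:leak}
Both $I(\theta,\xi_{-j};G_{j,1},\dots,G_{j,t}\mid\cV_{j,t})$ and $I(\theta;\cG_t\mid\mathbf Y,G_0)$ are $o_t(d)$.
\end{lemma}
\begin{proof}
If $\lambda_u>0$, the definitions give
\[
G_{j,u}=\sqrt{1-\eta_u}\,\frac{F_{j,u}-F_{j,u-1}}{\sqrt{\lambda_u}}+b_{j,u}+\sqrt{\eta_u}\,\zeta_{j,u},
\]
where
\[
b_{j,u}:=\bigl(1-\sqrt{1-\eta_u}\bigr)\sqrt{\lambda_u}\,\theta+\sqrt{1-\eta_u}\,\bigl(\xi^\circ_{j,u}-N_{j,u}/\sqrt{\lambda_u}\bigr).
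\]
The first summand of $G_{j,u}$ is a function of $\cV_{j,u}$. By Proposition~\ref{prop:reference}(iii), $\E\norm{b_{j,u}}^2\le2\eta_u^2\lambda_ud+o(d)$.

Expand either information by the chain rule in the order of the rounds. In the term for $G_{j,u}$, the conditioning determines $\cV_{j,u}$. Also, $\zeta_{j,u}$ is independent of the tuple formed by the first argument, the conditioning and $b_{j,u}$. For the second information, this holds because none of them is built from $\zeta_{j,u}$. For the first, they are functions of $(\theta,Y_j,\xi_0,\xi_{-j},g_{j,\le u},\zeta_{j,<u})$, and Proposition~\ref{prop:reference}(ii) applies. Lemma~\ref{lem:facts}(a) now bounds the term by $\eta_u\lambda_ud+o(d)$. If $\lambda_u=0$, the same reasoning shows that $G_{j,u}$ is independent noise, and the term vanishes.
\end{proof}

\begin{proposition}\label{prop:induction}
For all $j$ and $t\le T$, we have $\delta_{j,t}=o_t(d)$.
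\end{proposition}
\begin{proof}
We use induction on $t$. Fix $j$ and write $\cH:=\cH_{j,t}$. By Lemma~\ref{lem:chain} and the induction hypothesis,
\[
\kappa:=I(\Theta;\Pi_{t-1}\mid Y_j,\cH)=o_t(d).
\]
For $t=1$, we simply have $\kappa=0$.

\emph{Step 1: posterior samples.}
Let $K:=\lfloor\sqrt B\rfloor+1=o(d)$. Let $\cR$ consist of $K$ fresh samples of $\Theta$ given $(Y_j,\cH,\Pi_{t-1})$. This conditioning determines $M_{j,t}$. Lemma~\ref{lem:replicas}, applied with $Y=Y_j$ and with $M$ the earlier messages together with $M_{j,t}$, gives
\begin{equation}\label{eq:delta}
\delta_{j,t}\le\sqrt B+\kappa+I(\Theta;\cR\mid\cH).
\end{equation}
The pair $(\Theta,\cR)$ is invariant by~\eqref{eq:symmetry}. Each sample determines $\cH$. The span $V$ of the columns of $\cR$ has dimension at most $K(mT+2)=o(d)$.

The vectors in $\cH$ are independent Gaussian observations of total strength $s_t+\gamma_t$. Hence
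\[
\bar\theta:=\E[\theta\mid\cH]=e_t\Bigl(S_{j,t}+\sum_{u\le t}\sqrt{\lambda_u}\,G_{j,u}\Bigr).
\]
Let $W$ be the matrix whose first column is $W_0:=(\theta-\bar\theta)/\sqrt{e_t}$. Its other columns $W_1,W_2,\dots$ are the vectors $\xi_{i,u}$ whose observations are not in $\cH$, listed in the order of the rounds. Then $W$ is standard Gaussian and independent of $\cH$, and $(\cH,W)$ determines $\Theta$. Consequently,
\begin{equation}\label{eq:columns}
I(\Theta;\cR\mid\cH)\le\sum_aI(W_a;Z_a),\qquad Z_a:=(\cR,W_{<a}).
\end{equation}

\emph{Step 2: the projections are small.}
The pair $(\cV_{j,t},G_{j,\le t})$ is the same as $(Y_j,\cH)$. By data processing and Lemma~\ref{lem:leak},
\begin{equation}\label{eq:iota}
\iota:=I(\theta,\xi_{-j};\cR\mid\cV_{j,t})\le I(\theta,\xi_{-j};G_{j,\le t}\mid\cV_{j,t})+\kappa=o_t(d).
\end{equation}
Let $u\ge t$ and $\Delta_u:=\theta-\mu_{j,u}$. The view $\cV_{j,u}$ contains $\cV_{j,t}$ and is a function of $(\cV_{j,t},\theta,\xi_{-j})$. With~\eqref{eq:sufficient}, this gives
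\[
I(\theta;\cV_{j,u},\cR\mid Y_j,S_{j,u})=I(\theta;\cR\mid\cV_{j,u})\le\iota .
\]
Apply Lemma~\ref{lem:diffuse} at $s_u$ and take the iterated limit. The limit of $\E\norm{P_V\Delta_u}^2/d$ is at most $e(s_u)-e(s_u+\sigma)$ whenever $s_u+\sigma$ is regular. Letting $\sigma\downarrow0$ gives $\E\norm{P_V\Delta_u}^2=o_t(d)$. We now consider the three kinds of columns of $W$.
\begin{itemize}[leftmargin=*]
\item For $i\ne j$ and $u\ge t$, the vector $\xi_{i,u}$ is independent of $\cV_{j,t}$. So $I(\xi_{i,u};\cR)\le\iota$, and $\E\norm{P_V\xi_{i,u}}^2=o_t(d)$ by Lemma~\ref{lem:facts}(b).
\item For $u>t$, equation~\eqref{eq:D} gives
\[
N_{j,u}=\frac{\Delta_{u-1}}{e_{u-1}}-\frac{\Delta_u}{e_u}-\sqrt{\lambda_{u-1}}\sum_{i\ne j}\xi_{i,u-1},
\]
so $\E\norm{P_VN_{j,u}}^2=o_t(d)$. The vectors $g_{j,u}$ and $\zeta_{j,u}$ are independent of $\cR$. By Proposition~\ref{prop:reference}(iii), $\E\norm{P_V\xi_{j,u}}^2=o_t(d)$.
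\item For $W_0$, note that $\bar\theta-\mu_{j,t}=e_t\sum_{u\le t}(\sqrt{\lambda_u}\xi_{j,u}-N_{j,u})$ and $\E\norm{\xi_{j,u}-\xi^\circ_{j,u}}^2\le2\eta_ud$. Thus $\E\norm{\sqrt{e_t}W_0-\Delta_t}^2=o_t(d)$, and $\E\norm{P_VW_0}^2=o_t(d)$.
\end{itemize}
Altogether, $\E\norm{P_VW}_{\mathrm F}^2=o_t(d)$. The squared distance from $W_a$ to the span of $Z_a$ is at least $\sigma_{\min}(P_V^\perp W)^2\ge\sigma_{\min}(W)^2-\norm{P_VW}_{\mathrm F}^2$. Since $W$ is Gaussian with a bounded number of columns,
\begin{equation}\label{eq:projection}
\E\norm{P_{Z_a}W_a}^2\le d-\E\sigma_{\min}(W)^2+\E\norm{P_VW}_{\mathrm F}^2=o_t(d).
\end{equation}

\emph{Step 3: the information is small.}
We bound each term of~\eqref{eq:columns}. Suppose first that $W_a=\xi_{i,u}$ with $i\ne j$. By Proposition~\ref{prop:reference}(ii), it is independent of $(Y_j,\cH,W_{<a})$. Therefore
\[
I(W_a;Z_a)\le I(W_a;\Pi_{t-1}\mid Y_j,\cH,W_{<a})\le\kappa .
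\]
For the other columns, Lemma~\ref{lem:isotropy} and~\eqref{eq:projection} give, for every fixed $\tau\in(0,1]$,
\begin{equation}\label{eq:rough}
I(W_a;Z_a)\le o_t(d)+I(g;Z_a,W_a+\sqrt\tau g).
\end{equation}
If $W_a=\xi_{j,u}$ with $u>t$, then $\zeta_{j,u}$ is independent of $(Z_a,\xi^\circ_{j,u})$. Revealing $\xi^\circ_{j,u}$ bounds the last term of~\eqref{eq:rough} by
\[
I(g;\sqrt{\eta_u}\zeta_{j,u}+\sqrt\tau g)\le\frac{\tau d}{2\eta_u}.
\]
Here $\eta_u$ stays fixed in the iterated limit, because $u>t$.

If $a=0$, put $\theta':=\theta+\sqrt{\tau e_t}\,g$. The pair $(\cR,W_0+\sqrt\tau g)$ is generated from $(\theta',\mathbf Y,\cG_t)$ and independent randomness. So the last term of~\eqref{eq:rough} is at most
\[
I(g;\theta')+I(g;\mathbf Y,G_0\mid\theta')+I(g;\cG_t\mid\theta',\mathbf Y,G_0).
\]
The first summand is at most $\tau d/2$. The second is at most the expected divergence between the laws of $(\mathbf Y,G_0)$ under the parameters $\theta$ and $\theta'$. By Assumption~\ref{asm:regular}, this is at most $(mL+\omega/2)\tau d$. The third is at most $I(g,\theta';\cG_t\mid\mathbf Y,G_0)=I(\theta;\cG_t\mid\mathbf Y,G_0)$, which is $o_t(d)$ by Lemma~\ref{lem:leak}.

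In both cases, the iterated limit of $I(W_a;Z_a)/d$ is $O(\tau)$ for every $\tau$, and hence zero. The claim follows from~\eqref{eq:delta} and~\eqref{eq:columns}.
\end{proof}

\paragraph{Conclusion.}
Let $\varrho:=1/(1+\omega+m\gamma_T)$ and $\bar\theta_T:=\E[\theta\mid\cG_T]$. Then $\norm{\bar\theta_T}^2/d\to1-\varrho$, and $X:=(\theta-\bar\theta_T)/\sqrt\varrho$ is standard Gaussian and independent of $\cG_T$. By Lemma~\ref{lem:chain} and Proposition~\ref{prop:induction},
\[
I(X;\Pi_T)\le I(\Theta;\Pi_T\mid\cG_T)=o_T(d).
\]
Let $V$ be the span of the output. Lemma~\ref{lem:facts}(b) gives $\E\norm{P_VX}^2=o_T(d)$. Since $\norm{P_V\theta}\le\norm{\bar\theta_T}+\norm{P_VX}$,
\[
\Pb\Bigl(\norm{P_V\theta}/\sqrt d>\sqrt{1-\varrho}+\varepsilon\Bigr)\le o(1)+\frac{4\,\E\norm{P_VX}^2}{\varepsilon^2d}.
\]
The left side does not depend on $\eta_1,\dots,\eta_T$, so it tends to zero. Thus $\sin^2(\hat\theta,\theta)\ge\varrho-o_{\Pb}(1)$. As $\omega\downarrow0$, Lemma~\ref{lem:monotone} and induction on $t$ show that the seeded $\gamma_t$ decrease to those of~\eqref{eq:recursion}. Hence $\varrho\to\varrho_T$, which proves the first claim. The second follows from $\norm{\hat\theta-\theta}^2\ge\norm\theta^2\sin^2(\hat\theta,\theta)$. \qed

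\subsection{Proof of Theorem~\ref{thm:main}(b)}
If $\gamma_1=0$, then $\varrho_T=1$ and the output $0$ suffices. Otherwise $s_t>0$ for all $t\ge2$. Let $\varsigma_j:=\operatorname{sign}\ip{f_0(Y_j),\theta}$. Build the reference with $\omega=0$, all $\eta_t=0$, and $\mu_{j,1}:=\varsigma_jf_0(Y_j)$.

The proof of Proposition~\ref{prop:reference} still applies, with (iii) holding in probability. Indeed, $\mu_{j,1}$ is a function of $(\theta,Y_j)$ that commutes with rotations, which is all that (i) and (ii) need. Assumption~\ref{asm:stable} gives $(\mu_1,\mu_1)=1-e_1$ and $(\Delta_1,\mu_1)=0$, while $G_0=\xi_0$ is independent of $\Delta_1$. For $t\ge2$, equation~\eqref{eq:orth} holds as before, since $\mu_{j,1}$ lies on a line determined by $Y_j$. Writing $\approx$ for equality up to $o_{\Pb}(\sqrt d)$, we obtain
\begin{equation}\label{eq:F}
F_{j,t}\approx\gamma_t\theta+\sum_{u\le t}\sqrt{\lambda_u}\,\xi_{j,u},\qquad S_{j,t}\approx\sum_{i\ne j}F_{i,t-1}.
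\end{equation}
In particular, $\ip{F_{j,1},F_{1,1}}/d\to\gamma_1^2>0$ for $j\ne1$. Clipping and rounding change a vector of norm $O_{\Pb}(\sqrt d)$ by $o_{\Pb}(1)$. After alignment, therefore, $z_{j,1}\approx\varsigma_1F_{j,1}$ for all $j$.

In the oriented case, $\varsigma_1=1$ with probability tending to one. Otherwise the maps $f_s$ are odd. In either case, if $z_{i,t-1}\approx\varsigma_1F_{i,t-1}$ for all $i$, the Lipschitz property gives
\[
f_{s_t}\Bigl(Y_j,\sum_{i\ne j}z_{i,t-1}\Bigr)\approx\varsigma_1f_{s_t}(Y_j,S_{j,t})\approx\varsigma_1\mu_{j,t},
\]
and so $z_{j,t}\approx\varsigma_1F_{j,t}$. By induction and~\eqref{eq:F},
\[
\hat\theta\approx\varsigma_1\varrho_T\bigl(m\gamma_T\theta+\sqrt{m\gamma_T}\,\xi\bigr),
\]
where $\xi$ is standard Gaussian and independent of $\theta$. Both limits follow from the law of large numbers. \qed

\subsection{Proof of Theorem~\ref{thm:pca}}
We first take $\theta\sim\cN(0,I_d)$ and covariance $\Sigma_\theta:=I+\ell\theta\theta^\T/d$. Assumption~\ref{asm:model} holds with the action $X\mapsto XU^\T$.

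\paragraph{Smoothness.}
For $\Sigma,\Sigma'\succeq I$, the symmetrized divergence gives
\begin{equation}\label{eq:kl}
\KL\bigl(\cN(0,\Sigma)\,\|\,\cN(0,\Sigma')\bigr)\le\tfrac12\tr\bigl[(\Sigma'^{-1}-\Sigma^{-1})(\Sigma-\Sigma')\bigr]\le\tfrac12\norm{\Sigma-\Sigma'}_{\mathrm F}^2 .
\end{equation}
Also $\norm{\Sigma_\theta-\Sigma_{\theta'}}_{\mathrm F}\le\ell(\norm\theta+\norm{\theta'})\norm{\theta-\theta'}/d$. For $\theta'=\theta+\sqrt\tau g$, the expected divergence of $n$ samples is therefore $O(\tau d)$.

\paragraph{The local Bayes estimator.}
Fix $s>0$. Put $\beta:=\ell/(1+\ell)$ and $A:=(1+s+\alpha\ell)I-\beta C$. Since $(1+\sqrt\alpha)^2\le(1+\ell)(\alpha+1/\ell)$, Lemma~\ref{lem:rmt}(b) gives $\beta\norm C\le1+\alpha\ell+o_{\Pb}(1)$. So the event $\Omega:=\{A\succeq(s/2)I\}$ has probability tending to one. Set $R:=A^{-1}$ on $\Omega$ and $R:=0$ otherwise. The map $f_s(X,S):=RS$ is odd and $(2/s)$-Lipschitz in $S$.

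With $q:=\norm\theta^2/d$, the log-density of the posterior is, up to a constant,
\[
\ip{S,\theta}-\frac{1+s}2\norm\theta^2+\frac{\ell\,\theta^\T C\theta}{2(1+\ell q)}-\frac n2\log(1+\ell q).
\]
Its gradient is
\[
\psi=S+\frac{\ell}{1+\ell q}\,C\theta-\Bigl(1+s+\frac{\ell^2\,\theta^\T C\theta/d}{(1+\ell q)^2}+\frac{\ell n/d}{1+\ell q}\Bigr)\theta .
\]
At the true parameter, $q\to1$ and $\theta^\T C\theta/d\to\alpha(1+\ell)$ in every $L^p$. Indeed, given $\theta$, the latter quantity has the law of $q(1+\ell q)\chi_n^2/d$. The norm $\norm C$ has bounded moments of every order. Hence
\[
\psi=S-A\theta+b,\qquad \E\norm b^2=o(d).
\]
The posterior has Gaussian tails, so integration by parts gives
\[
\E[\psi\mid X,S]=0,\qquad \E[\ip{R\theta,\psi}\mid X,S]=-\tr R .
\]
The first identity says that $\mu_s-RS=R\,\E[b\mid X,S]$ on $\Omega$. By uniform integrability off $\Omega$, we get $\E\norm{\mu_s-RS}^2=o(d)$. The second identity then gives
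\[
\mmse(s)=d-\E\ip{\theta,RS}+o(d)=\E\tr R+o(d).
\]
By Lemma~\ref{lem:rmt}(a), $\mmse(s)/d$ converges to $e(s):=\int(1+s+\alpha\ell-\beta x)^{-1}d\nu(x)$, and
\[
1+s+\alpha\ell=\frac1{e(s)}+\frac{\alpha\beta}{1-\beta e(s)} .
\]
Substituting $1/e=1+s+\phi$ turns this into~\eqref{eq:phi-pca}, that is,
\[
(1+\ell)\phi^2+\bigl(1+(1+\ell)s-\alpha\ell^2\bigr)\phi-\alpha\ell^2s=0 .
\]
For $s>0$ the roots have opposite signs, and $\mmse(s)\le d/(1+s)$ selects the larger one. This root is continuous in $s\ge0$, and we define $e(0)$ by continuity.

\paragraph{Concentration and the first round.}
Write $X=\sqrt{\ell/d}\,a\theta^\T+W$ and $S=s\theta+\sqrt s g$, where $(\theta,a,W,g)$ is standard Gaussian. Consider the set on which $\Omega$ holds and $\norm\theta,\norm a,\norm g,\norm W\le c'\sqrt d$. For a large constant $c'$, its probability tends to one. The identity $R-R'=\beta R(C-C')R'$ shows that $\norm{RS}^2/d$ is $O(d^{-1/2})$-Lipschitz on this set, as a function of the Gaussian entries. Extend it to a Lipschitz function on the whole space and apply Gaussian concentration. It follows that $\norm{\mu_s}^2/d$ is within $o_{\Pb}(1)$ of a deterministic sequence. By uniform integrability, that sequence tends to $1-e(s)$. Every $s>0$ is therefore regular.

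Let $f_0(X)$ be the top eigenvector of $C$ scaled to length $\sqrt{(1-e(0))d}$, and set $f_0=0$ if the top eigenvalue is not simple. If $\alpha\ell^2\le1$, then $e(0)=1$ and $f_0=0$. Otherwise $1-e(0)=(\alpha\ell^2-1)/(\alpha\ell^2+\ell)$, and Lemma~\ref{lem:rmt}(b) gives the required limits. Thus Assumptions~\ref{asm:model}--\ref{asm:stable} hold.

\paragraph{Passing to the unit sphere.}
Let $Q_q$ be the joint law of $v$, the data and the protocol's randomness when $v$ is uniform on the sphere and the spike equals $\ell q$. The model above is the mixture of the $Q_q$ over $q\sim\chi_d^2/d$.

Suppose that events $\mathcal A_d$ have vanishing probability under this mixture. The probability that $|q-1|\le d^{-1/2}$ is bounded away from zero. So there are $q_d$ in this window with $Q_{q_d}(\mathcal A_d)\to0$. By~\eqref{eq:kl}, $\KL(Q_1\,\|\,Q_{q_d})\le mn\ell^2/(2d)=O(1)$. Data processing gives
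\[
Q_1(\mathcal A_d)\le\frac{\KL(Q_1\,\|\,Q_{q_d})+\log2}{\log(1/Q_{q_d}(\mathcal A_d))}\to0 .
\]
Both statements of Theorem~\ref{thm:main} about $\sin^2$ therefore hold under $Q_1$. Since $\sin^2$ is bounded, they also hold in expectation. The supremum over $v$ is at least the average, which gives the lower bound. Running Algorithm~\ref{alg:ep} after a shared Haar rotation makes its risk the same for every $v$, which gives the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:regression}}
Assumption~\ref{asm:model} holds with the action $(X,y)\mapsto(XU^\T,y)$. Smoothness follows from $\KL(P_\theta\,\|\,P_{\theta'})=\ell n\norm{\theta-\theta'}^2/(2d)$.

For $s\ge0$, the posterior is Gaussian with covariance $R:=((1+s)I+\ell C)^{-1}$ and mean
\[
f_s:=R\bigl(S+\sqrt{\ell/d}\,X^\T y\bigr),
\]
where $S=0$ if $s=0$. This map commutes with rotations and is $1$-Lipschitz in $S$. Given $X$, the vectors $f_s$ and $\theta-f_s$ are independent centered Gaussians with covariances $I-R$ and $R$. Hence $\norm{f_s}^2/d$ and $\ip{f_s,\theta}/d$ both equal $1-\tr R/d+o_{\Pb}(1)$.

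By Lemma~\ref{lem:rmt}(a), $\tr R/d\to e(s):=\int(1+s+\ell x)^{-1}d\nu(x)$, which is positive and continuous on $[0,\infty)$. This verifies Assumptions~\ref{asm:regular} and~\ref{asm:stable} in the oriented case. Finally, taking $z=-(1+s)/\ell$ and $h=-\ell e(s)$ in the same lemma gives $\phi(s)=\alpha\ell/(1+\ell e(s))$. With $1/e=1+s+\phi$, this is the stated equation. \qed

\end{document}
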